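\documentclass{amsart}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\hb{\hat{b}}

\begin{document}

\title[The cost of discarding mixed moments]{The cost of discarding mixed moments when bounding the support of a log-concave measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lasserre's hierarchy bounds the end points of the support of a measure on $\R^n$ from the moments of its marginals. We compare it with the best bounds that all moments up to total degree $2d+1$ can certify without prior information on the measure. For log-concave measures we show that (a) step $O(d^3)$ of the hierarchy is at least as good, in every dimension, and (b) a single planar measure requires order $d^3$ steps for every $d$. For uniform measures on convex bodies in $\R^n$, $n\geq2$, the exact worst-case order is $\min(d^3,d^{3/2}n^{1/2},dn)$. Under central symmetry the two orders become $d^2$ and $\min(d^2,dn)$.
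\end{abstract}

\maketitle

\section{Introduction}

The smallest box that contains the support of a measure $\mu$ on $\R^n$ depends only on the marginals of $\mu$. Lasserre \cite{support} turned this observation into a numerical scheme. At step $d$ it reads the moments of each marginal up to degree $2d+1$, and it bounds each face of the box from the inside by solving an eigenvalue problem of size $d+1$. These bounds are optimal for the data they use, because a product of Gauss quadrature rules has the same marginal moments and attains them. At finite degree, however, the mixed moments carry additional information. They are used by the multivariate hierarchy of \cite{newlook}, whose eigenvalue problems have size $\binom{n+d}{d}$.

Both schemes extend to the optimization of a polynomial, and in that setting they were compared numerically in \cite{tridiag}. De Klerk and Laurent \cite{dkl} found the exact rate $1/d^2$ for linear objectives on the cube. Slot and Laurent \cite{sl} proved the rate $O(\log^2d/d^2)$ for the univariate scheme on a large class of compact sets, including convex bodies, with a constant that depends on the set. See \cite{survey} for a survey and \cite{zhao} for recent work on the logarithm. The earlier result closest to ours is also in \cite{sl}: for the objective $t^{2\ell}$ on $[-1,1]$, $\ell\geq 2$, the scheme of \cite{newlook} converges at a strictly faster rate. In the language of supports, that example concerns a measure on the curve $\{(t^{2\ell},t)\}$.

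In this paper we ask how far the bounds of \cite{support} can be improved by using the mixed moments. How many steps of the marginal hierarchy are needed to match, on the same measure, the best bound that \emph{all} moments up to degree $2d+1$ can certify? For arbitrary measures no number of steps is enough (Remark \ref{rem-general}). We answer the question, up to absolute constants, for log-concave measures and for convex bodies. We know of no earlier comparison of this kind.

{\bf Contribution.}
We prove in Theorem \ref{th-main} that for all $n\geq2$ and $d\geq1$ the number of steps needed in the worst case has the following order.
\begin{equation}
\label{table}
\begin{array}{ll|l}
&\mbox{class of measures on }\R^n&\Phi(n,d)\\ \hline
{\rm (a)}&\mbox{log-concave}&d^3\\
{\rm (b)}&\mbox{uniform on a convex body}&\min(d^3,\,d^{3/2}n^{1/2},\,dn)\\
{\rm (c)}&\mbox{symmetric log-concave}&d^2\\
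{\rm (d)}&\mbox{uniform on a symmetric convex body}&\min(d^2,\,dn)
\end{array}
\end{equation}
Case (b) has three regimes, which change at $d=n^{1/3}$ and $d=n$.

The lower bounds come from explicit examples, and they already hold against the multivariate hierarchy. Simplices give all three regimes of (b). For (a) one measure serves for every $d$: its density is proportional to $e^{x_1-x_2}$ on the convex set $\{x_1<0,\ |x_1|\,x_2\geq1\}$. At the face $x_1=0$ the error of the marginal hierarchy has exact order $d^{-1/3}$, whereas that of the multivariate hierarchy has exact order $d^{-1}$ (Corollary \ref{cor-rates}).

The upper bounds show that no log-concave example can be worse. For each face of the box, $O(d^3)$ moments of one marginal certify at least as much as the $\binom{n+2d+1}{n}$ moments of degree at most $2d+1$.

As in \cite{support}, moments are exact, and a certified bound must be valid for every positive measure with the given moments. So log-concavity is a property of the instance, and is not given to the method. Methods that are told the shape of $\mu$, such as the reconstruction of polytopes in \cite{glpr}, are outside the comparison. We have not tried to optimize the constants.

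\section{Notation and definitions}

Throughout, $n\geq2$, and we write $\x=(x_1,\ldots,x_n)=(t,\z)\in\R\times\R^{n-1}$. The spaces of polynomials of degree at most $d$ are $\R[\x]_d$ and $\R[t]_d$. The classes in (\ref{table}) are invariant under invertible linear maps, so it is enough to study one face of the box,
\[b^*:=\sup\,\{x_1\,:\,\x\in{\rm supp}\,\mu\}.\]

\paragraph{{\bf Three bounds}}
For a probability measure $\mu$ with finite moments, let
\[
b_k:=\sup_{q\in\R[t]_k}\frac{\int x_1\,q(x_1)^2\,d\mu}{\int q(x_1)^2\,d\mu},\qquad
\hb_d:=\sup_{p\in\R[\x]_d}\frac{\int x_1\,p^2\,d\mu}{\int p^2\,d\mu},
\]
where the denominators must be nonzero. Thus $b_k$ is step $k$ of the marginal hierarchy, in the dual form of \cite[\S3.3]{support}, and $\hb_d$ is step $d$ of the multivariate hierarchy. If the marginal has infinite support, $b_k$ is the largest zero of its orthogonal polynomial of degree $k+1$, and so it increases strictly with $k$.

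Let $\beta_d$ be the infimum of all $b$ such that some positive measure on $\{x_1\leq b\}$ has the same moments as $\mu$ up to total degree $2d+1$. This is the best lower bound on $b^*$ that these moments certify. For any such $b$ one has $\int(b-x_1)p^2d\mu\geq0$ for all $p\in\R[\x]_d$, and therefore
\begin{equation}
\label{chain}
b_d\,\leq\,\hb_d\,\leq\,\beta_d\,\leq\,b^*.
\end{equation}

\paragraph{{\bf Log-concave measures}}
We call a probability measure $\mu$ \emph{log-concave} if it has a log-concave density $\varphi$, and \emph{symmetric} if $\varphi$ is even. We take $\varphi$ upper semicontinuous. It decays exponentially, and the marginal density $f(t):=\int\varphi(t,\z)\,d\z$ is log-concave by Pr\'ekopa's theorem and upper semicontinuous by Fatou's lemma. See \cite{bgvv} for background.

Let $t_0$ maximize $f$, and for $A>0$ put
\[[l_A,r_A]:=\{t\,:\,f(t)\geq e^{-A}f(t_0)\},\qquad W_A:=r_A-l_A>0.\]
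If $A\leq B$ and $t\in[l_B,r_B]$, then $t_0+\frac AB(t-t_0)\in[l_A,r_A]$. Hence
\begin{equation}
\label{widths}
W_A\,\leq\,W_B\,\leq\,(B/A)\,W_A\qquad(A\leq B).
\end{equation}
If $f(t)>0$ for some $t>r_A$, then $f$ is continuous on $[t_0,t]$, so $r_A>t_0$ and $f(r_A)=e^{-A}f(t_0)$. The same holds on the left. At points where $f(t)>0$, concavity of $\log f$ then gives
\begin{align}
\label{right}
f(t)&\leq f(t_0)\,e^{-A(t-t_0)/(r_A-t_0)}&&(t>r_A),\\
\label{left}
f(t)&\leq f(l_A)\,e^{-A(l_A-t)/W_A}&&(t<l_A).
\end{align}

If $\mu$ is uniform on a convex body, then $f^{1/(n-1)}$ is concave on its support by Brunn's theorem. In particular $f(t_0+\lambda(t-t_0))\geq(1-\lambda)^nf(t_0)$ for $t$ in the support and $\lambda\in[0,1]$. Taking $\lambda=1-e^{-A/n}\geq\frac12\min(1,A/n)$ yields
\begin{equation}
\label{body}
W_B\,\leq\,2\max(1,n/A)\,W_A\qquad\mbox{for all }A,B>0.
\end{equation}

\paragraph{{\bf Transport}}
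We use the following theorem of Brenier and McCann; see \cite[Proposition 1.3 and \S4]{mccann} or \cite[Chapters 2, 4 and 5]{villani}. Let $\rho_0,\rho_1$ be probability densities on $\R^{n-1}$ with finite second moments. There is a convex function $\psi$ whose gradient pushes $\rho_0$ forward to $\rho_1$. For each $\lambda\in[0,1]$, the map $\z\mapsto\z_\lambda:=(1-\lambda)\z+\lambda\nabla\psi(\z)$ pushes $\rho_0$ forward to a density $\rho_\lambda$, and
\begin{equation}
\label{ma}
\rho_\lambda(\z_\lambda)\,\det\big((1-\lambda)I+\lambda\nabla^2\psi(\z)\big)=\rho_0(\z)\qquad\mbox{for $\rho_0$-almost every }\z.
\end{equation}
Here $\nabla^2\psi\succeq0$ is the Alexandrov Hessian.

\paragraph{{\bf Univariate polynomials}}
Let $T_j$ be the Chebyshev polynomial of degree $j$, so that $1\leq T_j(x)\leq(2x)^j$ for $x\geq1$. Let $q\in\R[t]_m$ with $m\geq1$, and let $J$ be a compact interval. Markov's inequality states that $\max_J|q'|\leq2m^2|J|^{-1}\max_J|q|$. Integrating $|q|$ over an interval of length $|J|/(2m^2)$ next to its maximum gives
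\begin{equation}
\label{nik}
\max_J|q|\,\leq\,\frac{4m^2}{|J|}\int_J|q|.
\end{equation}

\section{Main result}

We first bound $\beta_d$ from above and $b_k$ from below in terms of the same level sets of $f$. We then construct the examples, and compare the bounds in \S\ref{sec-compare}.

The next lemma reduces an estimate on $\R^n$ to one on an interval, with no loss depending on $n$. Its proof adapts the transport proof of the Pr\'ekopa--Leindler inequality, due to McCann and Barthe; see \cite[Chapter 6]{villani}. For related dimension-free inequalities for polynomials see \cite{cw,kosov}.

\begin{lem}
\label{lem-chord}
Let $\mu$ be log-concave, $p\in\R[\x]_m$, and $G(t):=\int|p(t,\z)|\,\varphi(t,\z)\,d\z$. Let $t\neq t'$ satisfy $f(t),f(t')>0$, and suppose that
\begin{equation}
\label{gamma}
|q(0)|\,\leq\,\Gamma\int_0^1|q(\lambda)|\left(\frac{f(t')}{f(t)}\right)^{\lambda}d\lambda\qquad\forall\,q\in\R[\lambda]_m.
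\end{equation}
Then $G(t)\leq\Gamma\,|t-t'|^{-1}\int|p|\,d\mu$.
\end{lem}

\begin{proof}
Take $\rho_0:=\varphi(t,\cdot)/f(t)$ and $\rho_1:=\varphi(t',\cdot)/f(t')$, and put $t_\lambda:=(1-\lambda)t+\lambda t'$. For $M\succeq0$, the inequality of arithmetic and geometric means gives $\det((1-\lambda)I+\lambda M)\geq(\det M)^\lambda$. Using (\ref{ma}) at $\lambda$ and at $1$, and then log-concavity of $\varphi$, we get for $\rho_0$-almost every $\z$
\[
\rho_\lambda(\z_\lambda)\,\leq\,\rho_0(\z)^{1-\lambda}\rho_1(\z_1)^{\lambda}\,\leq\,\frac{\varphi(t_\lambda,\z_\lambda)}{f(t)^{1-\lambda}f(t')^{\lambda}}.
\]
So $\varphi(t_\lambda,\cdot)\geq f(t)^{1-\lambda}f(t')^\lambda\rho_\lambda$ holds $\rho_\lambda$-almost everywhere, and hence almost everywhere. It follows that
\[
G(t_\lambda)\,\geq\,f(t)\left(\frac{f(t')}{f(t)}\right)^{\lambda}\int|p(t_\lambda,\z_\lambda)|\,\rho_0(\z)\,d\z.
\]
For fixed $\z$, the function $\lambda\mapsto p(t_\lambda,\z_\lambda)$ is a polynomial of degree at most $m$. Integrating in $\lambda$ and applying (\ref{gamma}) for each $\z$ gives
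\[
\frac{\int|p|\,d\mu}{|t-t'|}\,\geq\,\int_0^1G(t_\lambda)\,d\lambda\,\geq\,\frac{f(t)}{\Gamma}\int|p(t,\z)|\,\rho_0(\z)\,d\z\,=\,\frac{G(t)}{\Gamma}.\qedhere
\]
\end{proof}

\subsection{Bounds from all moments}
We show that the mass of $\mu$ beyond an explicit hyperplane can be moved back across it without changing any moment of low degree.

\begin{prop}
\label{prop-all}
Let $\mu$ be log-concave, $d\geq1$, $m:=2d+1$, and
\[b\,:=\,r_{6m}-\frac{W_m}{128\,m^2}.\]
There is a measure $\nu$ on $\{x_1\leq b\}$, with $0\leq\nu\leq2\mu$, which has the same moments as $\mu$ up to degree $m$. In particular $\beta_d\leq b$.
\end{prop}

\begin{proof}
Let $p\in\R[\x]_m$ with $\int|p|\,d\mu=1$, and let $G$ be as in Lemma \ref{lem-chord}. We claim that $\int_b^\infty G\leq1/2$. Since $G$ vanishes where $f$ does, we only consider $t$ with $f(t)>0$.

Choose $t'\in\{l_m,r_m\}$ with $|t-t'|\geq W_m/2$. Then $(f(t')/f(t))^\lambda\geq e^{-m\lambda}\geq(1-\lambda)^m$. By (\ref{nik}) for the polynomial $q(\lambda)(1-\lambda)^m$ on $[0,1]$, condition (\ref{gamma}) holds with $\Gamma=16m^2$. Hence $G(t)\leq32m^2/W_m$, and
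\[\int_b^{r_{6m}}G\,\leq\,\frac14.\]

For $t>r_{6m}$ choose $t'=t_0$ instead. The extremal property of Chebyshev polynomials and (\ref{nik}) give
\[|q(0)|\,\leq\,T_m(3)\max_{[1/2,1]}|q|\,\leq\,8m^26^m\int_{1/2}^1|q|.\]
So (\ref{gamma}) holds with $\Gamma=8m^26^m(f(t)/f(t_0))^{1/2}$. By (\ref{right}) and the substitution $x=(t-t_0)/(r_{6m}-t_0)$,
\[
\int_{r_{6m}}^\infty G\,\leq\,8m^26^m\int_1^\infty e^{-3mx}\,\frac{dx}{x}\,\leq\,\frac{8m}{3}\left(\frac{6}{e^3}\right)^m<\,\frac14,
\]
because $m\geq3$ and $6/e^3<0.3$. This proves the claim.

With $H:=\{x_1\leq b\}$, we have shown that $\int_{H^c}|p|\,d\mu\leq\int_H|p|\,d\mu$ for all $p\in\R[\x]_m$. Thus $p\mapsto\int_{H^c}p\,d\mu$ is a linear functional of norm at most $1$ on a subspace of $L^1(H,\mu)$. By the Hahn--Banach theorem it equals $\int_Hp\,g\,d\mu$ for some function $g$ with $|g|\leq1$. Take $d\nu:=(1+g)\,d\mu$ on $H$.
\end{proof}

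\subsection{Bounds from marginal moments}
As in \cite{sl}, we test the hierarchy on a polynomial concentrated near one point. We use a power of the Fej\'er kernel, and we must also control it on the left tail of $f$, which may be unbounded.

\begin{prop}
\label{prop-marg}
Let $\mu$ be log-concave and let $A\geq2$ be an integer. Let $N:=A$. If $\mu$ is uniform on a convex body, $N:=\min(A,n)$ is also allowed. Then for every integer $k\geq\max(A,100N)$,
\[b_k\,\geq\,r_A-1500\,(N/k)^2\,W_k.\]
\end{prop}

\begin{proof}
Put $r:=r_A$, $W:=W_k$, $j:=\lfloor k/(4N)\rfloor\geq k/(5N)$ and $\delta:=4W/j^2$. By (\ref{widths}),
\begin{equation}
\label{delta}
\delta\,\leq\,100\,(N/k)^2\,W\,\leq\,(A/k)\,W\,\leq\,W_A\,\leq\,r-l_k\,\leq\,W.
\end{equation}
Let $F$ be the minimum of $f$ on $[r-\delta,r-\delta/2]$. This interval lies in $[l_A,r_A]$, so $F\geq e^{-A}f(t_0)>0$. We have
\begin{equation}
\label{doubling}
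f(r-s)\,\leq\,(2es/\delta)^N\,F\qquad\forall\,s\geq\delta.
\end{equation}
If $N=A$, this follows from $f\leq e^AF$. If $N=n$ and $\mu$ is uniform on a convex body, it follows from Brunn's theorem, which gives $f(r-s')\geq(s'/s)^{n-1}f(r-s)$ for $0<s'\leq s$.

Consider the polynomial of degree $j-1$
\[K(x):=\frac{1-T_j(1-2x)}{2j^2x},\qquad\mbox{for which}\quad K(\sin^2\theta)=\frac{\sin^2j\theta}{j^2\sin^2\theta}.\]
It satisfies $K\geq4/\pi^2>2/5$ on $[0,j^{-2}]$. Moreover $|K(x)|\leq1/(j^2x)$ on $(0,1]$, and $|K(x)|\leq(4x)^j/(j^2x)$ for $x\geq1$. Define $q\in\R[t]_k$ by
\[q(r-s):=K\big(s/(4W)\big)^{2N}.\]
We claim that
\begin{equation}
\label{decay}
q(r-s)^2f(r-s)\,\leq\,(2e)^N(\delta/s)^{3N}F\qquad\forall\,s\geq\delta.
\end{equation}
For $s\leq4W$ this follows from $q(r-s)^2\leq(\delta/s)^{4N}$ and (\ref{doubling}). For $s>4W$, the bound $4Nj\leq k$ gives
\[q(r-s)^2\,\leq\,(\delta/s)^{4N}(s/W)^{k}\,\leq\,(\delta/s)^{4N}e^{k(s/W-1)}.\]
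On the other hand (\ref{left}), (\ref{delta}) and (\ref{doubling}) give
\[f(r-s)\,\leq\,f(l_k)\,e^{-k(s/W-1)}\,\leq\,(2es/\delta)^NF\,e^{-k(s/W-1)}.\]
Multiplying these proves (\ref{decay}).

The integrand in $\int_\R(15\delta-s)\,q(r-s)^2f(r-s)\,ds$ is nonnegative for $s\leq15\delta$, and the interval $[\delta/2,\delta]$ contributes at least $7\delta^2F(2/5)^{4N}$. By (\ref{decay}) and $N\geq2$, the contribution of $s>15\delta$ has absolute value at most
\[\delta^2F\,(2e)^N\,\frac{15^{2-3N}}{3N-2}\,\leq\,\delta^2F\left(\frac{2e}{225}\right)^N.\]
Since $2e/225<(2/5)^4$, the integral is positive. Hence $b_k\geq r-15\delta$, and (\ref{delta}) completes the proof.
\end{proof}

\subsection{Examples}
In each example the marginal density falls steeply before the end of its support. A polynomial in $x_1$ needs a high degree to overcome this fall. A polynomial in a second variable can do so with a much lower degree, by first moving the mass to the part of the support where $x_1$ can be large.

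We need the Jacobi polynomials for the weight $(1-u)^\alpha$ on $[0,1]$, with $\alpha\geq0$:
\begin{equation}
\label{jacobi}
P_i(u)=\sum_{l=0}^i\frac{(-u)^l}{(l!)^2}\prod_{a=0}^{l-1}(i-a)(i+\alpha+1+a).
\end{equation}
They are orthogonal, and $\int_0^1P_i^2(1-u)^\alpha du=1/(2i+\alpha+1)$; see \cite[(4.21.2) and (4.3.3)]{szego}. Each factor $(i-a)(i+\alpha+1+a)$ lies in $[0,i(i+\alpha+1)]$. The first lemma is a classical bound on extreme zeros.

\begin{lem}
\label{lem-zero}
For every $j\geq0$ there is a nonzero $g\in\R[u]_j$ such that the probability density proportional to $g(u)^2(1-u)^\alpha$ on $[0,1]$ has mean at most $2/((j+1)(j+\alpha+2))$. For the weight $e^{-u}$ on $[0,\infty)$ the same holds with the bound $2/(j+1)$.
\end{lem}

\begin{proof}
Let $0<u_1<\cdots<u_{j+1}$ be the zeros of $P_{j+1}$, and let $S:=(j+1)(j+\alpha+2)$. By (\ref{jacobi}), $\sum_iu_i^{-1}=S$ and $\sum_{i<i'}(u_iu_{i'})^{-1}\leq S^2/4$. Hence $S/u_1\geq\sum_iu_i^{-2}\geq S^2/2$, that is, $u_1\leq2/S$. For $g:=P_{j+1}/(u-u_1)$, orthogonality shows that the mean equals $u_1$. For the second weight, argue in the same way with $S=j+1$ and the Laguerre polynomial $1-Su+S(S-1)u^2/4-\cdots$.
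\end{proof}

\begin{lem}
\label{lem-wall}
Let $\alpha\geq0$ and $\tau,L>0$. Suppose that a positive multiple $w$ of the marginal density satisfies
\[w(t)\geq(1+t)^\alpha\quad(-1\leq t\leq0),\qquad w(\tau x)\leq e^{-Lx}\quad(x\geq1).\]
If $(k+1)(k+\alpha+1)\,\tau\leq L^2/64$, then $b_k<\tau$.
\end{lem}

\begin{proof}
Put $S:=(k+1)(k+\alpha+1)=\sum_{i=0}^k(2i+\alpha+1)$. For $i\leq k$ and $t\geq0$, (\ref{jacobi}) gives
\[0\,\leq\,P_i(-t)\,\leq\,\sum_{l\geq0}\frac{(St)^l}{(l!)^2}\,\leq\,e^{2\sqrt{St}}.\]
Let $0\neq q\in\R[t]_k$ and $Q:=\int_{-1}^0q^2(1+t)^\alpha dt$. Expanding $q$ in the polynomials $P_i(-t)$ and using the Cauchy--Schwarz inequality, we obtain $q(t)^2\leq SQ\,e^{4\sqrt{St}}$ for $t\geq0$. For $x\geq1$ the hypothesis gives $4\sqrt{S\tau x}\leq Lx/2$. Therefore
\[
\int(t-\tau)\,q^2w\,dt\,\leq\,-\tau Q+\tau^2SQ\int_1^\infty(x-1)\,e^{-Lx/2}dx\,\leq\,\tau Q\left(\frac{4S\tau}{L^2}-1\right)<0.
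\]
The supremum defining $b_k$ is attained, so $b_k<\tau$.
\end{proof}

An increasing affine change of the variable $x_1$ changes $b_k$ in the same way, so the lemma may also be applied after such a change.

The marginal in our first example is the singularly perturbed Laguerre weight $e^{-u-1/u}$, whose orthogonal polynomials are studied in \cite{chenits,xdz}. We need only an elementary estimate of their extreme zero. The point of the example is the comparison with $\hb_d$.

\begin{prop}
\label{prop-hyp}
Let $\mu$ be the law of $\x=(-u,s)\in\R^2$, where $(u,s)$ has density proportional to $e^{-u-s}$ on $\{u>0,\ us\geq1\}$. Then $\mu$ is log-concave, $b^*=0$, and
\[b_k\,<\,-\frac{1}{21\,(k+1)^{1/3}}\quad(k\geq0),\qquad\hb_d\,\geq\,-\frac{15}{d}\quad(d\geq2).\]
\end{prop}

\begin{proof}
The support is convex and the density is log-affine on it. The density of $u$ is proportional to $e^{-u-1/u}$ on $(0,\infty)$, so $b^*=0$.

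Put $\alpha:=k+1$ and $u_0:=(1024\,\alpha)^{-1/3}$. In the variable $t:=(u_0-u)/\alpha$, the marginal density is proportional to
\[w(t)=\exp\big(u_0-u+1/u_0-1/u\big)\qquad(u>0).\]
For $-1\leq t\leq0$ we have $w(t)\geq e^{\alpha t}\geq(1+t)^\alpha$. Let $\tau:=u_0/(2\alpha)$ and $L:=1/(4u_0)$. The point $t=\tau x$ corresponds to $u=u_0(1-x/2)$. So $w(\tau x)=0$ for $x\geq2$, and for $1\leq x<2$,
\[w(\tau x)\,\leq\,\exp\left(\frac{u_0x}{2}-\frac{x}{2u_0}\right)\,\leq\,e^{-Lx}.\]
Finally $(k+1)(k+\alpha+1)\tau=\alpha u_0=L^2/64$. In the original variable, Lemma \ref{lem-wall} gives $b_k<-u_0/2$, which implies the first bound.

Now let $j:=\lfloor d/2\rfloor\geq d/3$, and take $g$ from Lemma \ref{lem-zero} for the weight $e^{-u}$. Put $p:=s^j\,g(u-1/j)$, of degree at most $d$. Under the probability measure proportional to $p^2\mu$, the density of $u$ is proportional to
\[g(u-1/j)^2\,e^{-u}\,{\rm Prob}(1/Z\leq u)\qquad(u>0),\]
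where $Z$ has density $s^{2j}e^{-s}/(2j)!$ on $(0,\infty)$. The mean of $1/Z$ is $1/(2j)$, so the last factor lies in $[1/2,1]$ when $u\geq1/j$. Hence the mean of $\max(u-1/j,0)$ is at most
\[\frac{\int_0^\infty v\,g(v)^2e^{-v}\,dv}{\frac12\int_0^\infty g(v)^2e^{-v}\,dv}\,\leq\,\frac{4}{j+1}.\]
The mean of $u$ is therefore at most $5/j\leq15/d$.
\end{proof}

\begin{prop}
\label{prop-simplex}
For all $n\geq2$ and $d\geq1$ there is a simplex in $\R^n$ whose uniform measure satisfies $b_k<\hb_d$ whenever
\begin{equation}
\label{simplex}
(k+1)(k+n)\,\leq\,\frac{n^2d^3}{36864\,(n+d)}.
\end{equation}
\end{prop}

\begin{proof}
Put $j:=\lfloor d/2\rfloor$ and
\[\theta:=\frac{2j+1}{2j+n},\qquad\tau:=\frac{2}{(j+1)(3j+n+1)}\leq\frac23,\qquad h:=\frac{6\tau}{\theta}.\]
Let $\y$ be uniform on $\{\y\in\R^n_+:\sum_iy_i\leq1\}$, and let $\mu$ be the law of $\x:=(hy_2-y_1,y_2,\ldots,y_n)$. This is the uniform measure on a simplex. Two of its vertices have $x_1=-1$ and $x_1=h$, and all others have $x_1=0$. So the hyperplane $x_1=0$ cuts it into two pyramids with a common base. The marginal density is therefore proportional to
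\[w(t)=(1+t)^{n-1}\ \mbox{ on }[-1,0],\qquad w(t)=(1-t/h)^{n-1}\ \mbox{ on }[0,h].\]
Lemma \ref{lem-wall} applies with $\alpha=n-1$ and $L=(n-1)\tau/h=(n-1)\theta/6$. Indeed
\[\frac{L^2}{64\,\tau}\,=\,\frac{(n-1)^2(2j+1)^2(j+1)(3j+n+1)}{4608\,(2j+n)^2}\,\geq\,\frac{n^2d^3}{36864\,(n+d)},\]
so (\ref{simplex}) implies $b_k<\tau$.

Take $g\in\R[u]_j$ from Lemma \ref{lem-zero} with $\alpha=2j+n-1$, and put $p:=y_2^j\,g(y_1)$. The density of $(y_1,y_2)$ is proportional to $(1-y_1-y_2)^{n-2}$. Write $y_1=u$ and $y_2=(1-u)v$. Under the probability measure proportional to $p^2\mu$, the density of $(u,v)\in[0,1]^2$ is proportional to
\[g(u)^2(1-u)^{2j+n-1}\cdot v^{2j}(1-v)^{n-2}.\]
Thus $u$ and $v$ are independent, $u$ has mean at most $\tau$, and $v$ has mean $\theta$. Since $x_1=h(1-u)v-u$, we conclude that $\hb_d\geq h\theta(1-\tau)-\tau\geq\tau$.
\end{proof}

\begin{prop}
\label{prop-cyl}
Let $d\geq6$, $j:=\lfloor d/2\rfloor$, and let $1\leq\ell\leq j$ be an integer. There is a symmetric convex body in $\R^{\ell+1}$ whose uniform measure satisfies $b_k<\hb_d$ whenever $k+1\leq\ell(j+1)/512$. The same holds for a symmetric log-concave measure on $\R^2$.
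\end{prop}

\begin{proof}
Let $u$ be uniform on $[-1,1]$, and let $\y$ be independent of $u$ and uniform on the unit ball of $\R^\ell$. Put $h:=16/(j+1)^2\leq1$, and let $\mu$ be the law of $\x:=(u+hy_1,\y)$. This is the uniform measure on a sheared cylinder, and its marginal density is $f(t)=\frac12{\rm Prob}(|t-hy_1|\leq1)$.

For $t\in[0,1]$ we have $f(t)\geq\frac12{\rm Prob}(y_1\geq0)=1/4$. For $0\leq a\leq1$, the cap $\{y_1\geq a\}$ of the unit ball lies in a half-ball of radius $\sqrt{1-a^2}$. Hence ${\rm Prob}(y_1\geq a)\leq\frac12e^{-\ell a^2/2}$ for all $a\geq0$. It follows that $w(t):=4f(1+t)$ satisfies the hypotheses of Lemma \ref{lem-wall} with $\alpha=0$, $\tau=h/4$ and $L=\ell/32$. So $b_k<1+h/4$ whenever $k+1\leq\ell(j+1)/512$.

By Lemma \ref{lem-zero} with $\alpha=0$, transferred to $[-1,1]$, there is $g\in\R[u]_j$ such that the density proportional to $g^2$ on $[-1,1]$ has mean at least $1-h/4$. Put $p:=g(u)(1+y_1)^\ell$, of degree at most $d$. Under the probability measure proportional to $p^2\mu$, the density of $y_1$ is proportional to $(1+y_1)^{2\ell}(1-y_1^2)^{(\ell-1)/2}$, and its mean is $2\ell/(3\ell+1)\geq1/2$. Hence $\hb_d\geq1-h/4+h/2=1+h/4$.

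The polynomial $p$ depends only on $(x_1,x_2)$. So both estimates also hold for the law of $(x_1,x_2)$, which is symmetric and log-concave.
\end{proof}

\subsection{Comparing the bounds}
\label{sec-compare}

\begin{thm}
\label{th-main}
There are absolute constants $c,C>0$ with the following property. Let $n\geq2$ and $d\geq1$, fix one of the four classes in (\ref{table}), and let $\Phi(n,d)$ be the corresponding entry.

{\rm (i)} If $k\geq C\,\Phi(n,d)$, then every measure in the class satisfies $b_k\geq\beta_d\geq\hb_d$.

{\rm (ii)} Some measure in the class satisfies $b_k<\hb_d\leq\beta_d$ for all $k<c\,\Phi(n,d)$. In class {\rm (a)} this measure can be chosen independently of $d$.
\end{thm}

\begin{proof}
(i) As $b_k$ increases with $k$, it suffices to find one $k=O(\Phi(n,d))$ with $b_k\geq\beta_d$. Put $m:=2d+1\leq3d$. Let $N:=6m$ in classes (a) and (c), and $N:=\min(6m,n)$ in classes (b) and (d). With $C_0:=1500\cdot128$, consider the condition
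\begin{equation}
\label{crit}
k\geq m\quad\mbox{and}\quad k^2\,\geq\,C_0\,N^2m^2\,\frac{W_k}{W_m}.
\end{equation}
It implies $k\geq\max(6m,100N)$. So under (\ref{crit}), Proposition \ref{prop-marg} with $A=6m$ and Proposition \ref{prop-all} give
\[b_k\,\geq\,r_{6m}-1500\,(N/k)^2\,W_k\,\geq\,r_{6m}-\frac{W_m}{128\,m^2}\,\geq\,\beta_d.\]

By (\ref{widths}), $W_k/W_m\leq k/m$ for $k\geq m$. Hence (\ref{crit}) holds for $k\geq36C_0m^3$. This settles class (a), and gives the term $d^3$ in class (b).

In class (b), (\ref{body}) shows that (\ref{crit}) also holds when
\[k\,\geq\,\sqrt{2C_0}\;Nm\,\max(1,n/m)^{1/2}.\]
The right side is at most $6\sqrt{2C_0}\,\min(m^{3/2}n^{1/2},mn)$: use $N\leq6m$ if $m\leq n$, and $N\leq n$ if $m\geq n$. This settles class (b).

In classes (c) and (d) take $k:=120000\,Nm$, which is $O(\Phi(n,d))$. If $W_k\leq72000\,W_m$, then (\ref{crit}) holds. Otherwise apply Proposition \ref{prop-marg} with both $A$ and $N$ replaced by $B:=k/6000$. Symmetry and (\ref{widths}) give $r_B=W_B/2\geq W_k/12000$, and so
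\[b_k\,\geq\,\frac{W_k}{12000}-\frac{1500\,W_k}{6000^2}\,=\,\frac{W_k}{24000}\,\geq\,3W_m\,\geq\,\frac{W_{6m}}{2}\,=\,r_{6m}\,\geq\,\beta_d.\]

(ii) For each class we choose a measure and bound from below any $k$ with $b_k\geq\hb_d$. Such a $k$ satisfies $k\geq d\geq1$, by (\ref{chain}) and the strict monotonicity of $b_k$. Hence $2k\geq k+1$, and for $d\leq5$ the assertion holds for every measure in the class once $c$ is small. So let $d\geq6$. An example can be placed in a higher dimension by taking its product with uniform measures on $[-1,1]$. This preserves the class and $b_k$, and does not decrease $\hb_d$.

In class (a), Proposition \ref{prop-hyp} gives $2k\geq(d/315)^3$.

In class (b), Proposition \ref{prop-simplex} gives
\[4k\max(k,n)\,\geq\,(k+1)(k+n)\,>\,\frac{n^2d^3}{36864\,(n+d)}.\]
So $k$ is at least an absolute constant times
\[\min\left(\frac{n\,d^3}{n+d},\ \frac{n\,d^{3/2}}{(n+d)^{1/2}}\right).\]
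This minimum is at least $\frac12\min(d^3,d^{3/2}n^{1/2})$ if $d\leq n$, and at least $\frac12dn$ if $d\geq n$.

In class (c), use the planar measure of Proposition \ref{prop-cyl} with $\ell=\lfloor d/2\rfloor$. In class (d), use its convex body with $\ell=\min(\lfloor d/2\rfloor,n-1)$. In both cases $2k\geq\ell d/1024\geq\Phi(n,d)/3072$.
\end{proof}

In terms of convergence rates, the mixed moments can triple the exponent on a log-concave measure, and they can do no more.

\begin{cor}
\label{cor-rates}
{\rm (a)} Let $\mu$ be log-concave with $b^*<\infty$, and let $\gamma>0$. If $b^*-\beta_d=O(d^{-\gamma})$, then $b^*-b_d=O(d^{-\gamma/3})$.

{\rm (b)} For the planar measure of Proposition \ref{prop-hyp}, as $d\to\infty$,
\[b^*-b_d=\Theta(d^{-1/3}),\qquad b^*-\hb_d=\Theta(d^{-1}),\qquad b^*-\beta_d=\Theta(d^{-1}).\]
\end{cor}

\begin{proof}
(a) For large $k$, Theorem \ref{th-main}(i) gives $b_k\geq\beta_d$ with $d=\lfloor(k/C)^{1/3}\rfloor$.

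(b) Proposition \ref{prop-hyp} gives the lower bound on $b^*-b_d$, as well as $b^*-\beta_d\leq b^*-\hb_d\leq15/d$. The upper bound on $b^*-b_d$ then follows from (a). Finally, with $k=\lceil Cd^3\rceil$, we have $b^*-\beta_d\geq b^*-b_k>(k+1)^{-1/3}/21$, which has order $1/d$.
\end{proof}

\begin{rem}
\label{rem-general}
Compact support cannot replace log-concavity in Theorem \ref{th-main}(i). Let $\mu_\varepsilon$ put mass $1-\varepsilon$ uniformly on $[-1,1]\times\{0\}$ and mass $\varepsilon>0$ at $(2,1)$. The polynomial $p=x_2$ shows that $\hb_1=b^*=2$. For each fixed $k$, however, $b_k$ tends to the largest zero of a Legendre polynomial as $\varepsilon\to0$, and this zero is less than $1$. So no step of the marginal hierarchy matches $\hb_1$ on all of these measures.
\end{rem}

\end{document}
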